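# A hard phase for data augmentation algorithms in high-dimensional robit regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robit regression guards against outliers by replacing the normal CDF of the probit model with a Student's $t$ CDF. Its data augmentation (DA) Markov chain is known to be trace class for every data set when the degrees of freedom exceed two. This leaves open how the convergence rate depends on the sample size $n$ and the number of predictors $p$. We show that the robust link can cost exponential time even when the model is correct, the covariates are independent Gaussians, and the true coefficients are typical under the prior. For every value of the degrees of freedom, we find normal priors and an interval of ratios $n/p$, of arbitrarily large relative width, on which the DA chain and its sandwich variant have spectral gap at most $e^{-cp}$. When started with slopes drawn from the prior, both chains spend an exponentially long time in a set of exponentially small posterior probability. The bottleneck is present at every temperature. For the same priors and coefficients, we prove that both gaps are bounded away from zero when $n/p$ is small and when it is large. Adding correctly specified observations can therefore take the algorithm from a dimension-free rate to an exponentially slow one, and back.

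*MSC:* Primary 60J05; secondary 60J22, 62F15.

*Keywords:* Markov chain Monte Carlo, spectral gap, high-dimensional binary regression, robust model, sandwich algorithm, metastability.

## 1. Introduction

Let $y_1,\dots,y_n\in\{0,1\}$ be independent responses with predictor vectors $x_1,\dots,x_n\in\mathbb R^p$, which form the rows of a matrix $X$. The Bayesian robit model [2, 18, 24] is

$$
P(y_i=1\mid\beta)=F(x_i^T\beta),\qquad \beta\sim\pi_0=\mathcal N_p(\beta_0,\Sigma^{-1}),
$$

where $F$ is the CDF of the $t$ distribution with $\nu>0$ degrees of freedom. Because $F$ has polynomial tails, a response that contradicts its predictors is penalized only mildly. For the same reason, the posterior $\pi$ need not be log-concave.

The standard sampler uses independent latent pairs $(z_i,\lambda_i)$ with $\lambda_i\sim\mathrm{Gamma}(\nu/2,\nu/2)$, $z_i\mid\lambda_i,\beta\sim\mathcal N(x_i^T\beta,1/\lambda_i)$ and $y_i=1\{z_i>0\}$. Write $\Lambda=\mathrm{diag}(\lambda)$.

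> **Algorithm 1: one iteration of the DA or sandwich chain from $\beta$.**
>
> 1. Independently for each $i$, draw $z_i$ from the $t_\nu$ law with location $x_i^T\beta$, truncated to the half-line determined by $y_i$. Then draw $\lambda_i\sim\mathrm{Gamma}\big(\frac{\nu+1}2,\frac{\nu+(z_i-x_i^T\beta)^2}2\big)$.
> 2. (Sandwich chain only.) Draw $h>0$ with density proportional to $h^{n-1}\pi(hz,\lambda\mid y)$, and replace $z$ by $hz$.
> 3. Draw $\beta'\sim\mathcal N_p\big(V(X^T\Lambda z+\Sigma\beta_0),V\big)$, where $V=(X^T\Lambda X+\Sigma)^{-1}$.

Step 2 is the Haar parameter expansion step of [15, 19]. For $\beta_0=0$ it is the gamma draw used in [21, 24]. Let $K$ and $K^*$ be the Markov operators of the DA and sandwich chains on $L_0^2(\pi)$, and put $\mathrm{Gap}(K)=1-\|K\|$. Both operators are self-adjoint, and $\mathrm{Gap}(K^*)\ge\mathrm{Gap}(K)$ by [15].

Roy [24] proved geometric ergodicity of the DA chain under restrictions on $n$, $X$ and the prior. Mukherjee, Khare and Chakraborty [21] removed these restrictions for $\nu>2$ by proving that $K$ is trace class for every data set, including those with $n<p$. The gap is therefore positive, but these results do not say whether the chain is usable when $n$ and $p$ are large.

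For the probit link, the corresponding question has a reassuring answer [4, 17, 23]. In particular, Ascolani and Zanella [4] bound the inverse gap by a constant multiple of $1+\lambda_{\max}(X\Sigma^{-1}X^T)$, whatever the responses. Imbalanced data can slow the probit chain [16], but only polynomially. The bound in [4] rests on log-concavity. One might hope that the robit chain behaves in the same way as long as the data come from the model.

Our main result, Theorem 1, shows that it does not. *For every $\nu>0$, there are normal priors and a wide interval of ratios $n/p$ for which the DA and sandwich chains need exponentially many iterations on typical, correctly specified data with Gaussian covariates.* On the same data and with the same prior, the probit chain has inverse gap $O(n)$. Theorem 2 shows that the slow interval is bounded on both sides: *for small and for large $n/p$, both robit chains have a dimension-free spectral gap.* To our knowledge, these are the first results that determine how the robit gaps behave when $n$ and $p$ grow together.

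The mechanism is as follows. Suppose the signal is strong and the decision boundary lies $a$ standard deviations from the center of the covariates. We arrange that only about one in $a$ of the responses equal to one lies beyond the boundary. The others come from the heavy tail of the link, and their covariates look almost like noise. The informative observations share a mean vector, so finding them is a planted submatrix problem. The posterior can solve this problem at sample sizes for which the explanation "every one is an outlier" is still locally stable.

Several earlier works are close in spirit.

- Barriers for local chains in planted submatrix and sparse PCA models were proved in [11, 14]. The method of bounding the weight of an overlap shell by a first moment, and deducing a hitting time bound, is taken from that literature; see also [7].
- Our use of a distant decision boundary was suggested by the statistical query lower bound of [13] for biased halfspaces with a constant rate of label noise.
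- Hard phases of generalized linear models, such as the perceptron with binary weights, are described in [9]. Failure of cold-start MCMC under Gaussian priors was shown in [8] for specially constructed nonlinear regression models.
- Agrawal, Grazzi and Roberts [1] study local modes of Student's $t$ location posteriors in fixed dimension. Their exit times are polynomial, and the modes that dominate the running time require misspecification.

In our setting the link is standard and monotone, the prior is normal, and nothing is misspecified. We do need a strong signal, and we have not optimized the constants. We do not locate the exact transition points, and we do not claim that sampling is hard for every algorithm.

Section 2 contains the slow mixing theorem and its consequences. Section 3 establishes the dimension-free gaps. Tail estimates for the $t$ distribution and a criterion for Poincaré inequalities are given in two appendices.

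## 2. Exponentially slow mixing of the DA and sandwich chains

Throughout, $p=d+1$ and $x_i=(1,w_i^T)^T$, where the $w_i$ are independent $\mathcal N_d(0,I_d)$ vectors. We write $\beta=(b,\theta)$ for the intercept and the slopes. Under the prior these are independent, with

$$
b\sim\mathcal N(b_0,v),\qquad \theta\sim\mathcal N_d(0,s^2I_d/d).
$$

This is the usual high-dimensional scaling [4, Section 3]. The responses are generated from the robit model with coefficient $\beta^*=(b^*,\theta^*)$. "With high probability" means with probability tending to one over $(X,y)$, uniformly over the permitted $\beta^*$.

Let $L$ be the likelihood. Put $Z(A)=\int_AL\,d\pi_0$ and $Z=Z(\mathbb R^p)\le1$, and let $\pi_\gamma\propto L^\gamma\pi_0$ be the tempered posterior. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail function.

Given a large number $a$, define the prior scale $s$ and the number $\varepsilon$ by

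$$
F(-sa)=\phi(a)=\varepsilon. \tag{2.1}
$$

The true coefficient may be any element of

$$
G_a=\big\{(b,\theta):\ |b+sa|\le s/a,\ \ \big||\theta|-s\big|\le s/a^2\big\}.
$$

We measure the sample size and the dimension by

$$
\sigma=\frac nd\,a^3\varepsilon,\qquad N=\frac d{a^4},\qquad\text{so that}\quad n\varepsilon=\sigma aN .
$$

Finally, let $q=q(\beta)=\theta^T\theta^*/(|\theta||\theta^*|)$ be the overlap with the truth, and set

$$
A=\{|q|<a^{-2}\},\qquad B=\{a^{-2}\le|q|\le2a^{-2}\}.
$$

**Theorem 1.** *For every $\nu>0$ there is a constant $C_0$ with the following property. Fix $a\ge C_0$, $b_0\in\mathbb R$ and $v>0$, and define $s$ by (2.1). Let $\beta^*\in G_a$, and let $d\to\infty$ with*

$$
C_0\log a\le\sigma\le a/C_0. \tag{2.2}
$$

*Then the following hold with high probability.*

*(a) The posterior lies beyond $B$: $\ \pi\big(q\le\sigma/(C_0a^2)\big)\le e^{-N}$.*

*(b) The set $B$ is a bottleneck at every temperature: $\ \pi_\gamma(B)\le e^{-N/4}\pi_\gamma(A)$ for all $\gamma\in[0,1]$.*

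*(c) $\mathrm{Gap}(K)\le\mathrm{Gap}(K^*)\le e^{-N/5}$.*

*(d) Start either chain by drawing $\theta$ from its prior and then $b$ from $\pi(b\mid\theta,y)$. With conditional probability $1-o(1)$, the chain remains in $A$ for $e^{N/5}$ iterations. In particular, its total variation distance from $\pi$ is $1-o(1)$ throughout this period.*

Condition (2.2) confines $n/d$ to a fixed interval whose endpoints have ratio $a/(C_0^2\log a)$. This ratio can be made arbitrarily large.

*Proof.* The proof has eight steps. We compare all weights with the likelihood $L_0$ of a model in which the predictors are irrelevant. On this scale $B$ has weight at most $e^{-N/3}$, $A$ has weight at least $e^{-N/15}$, and the whole space has weight at least $e^{c\sigma^2N}$.

The constants $c,C,c_1,C_1,\dots$ depend only on $\nu$. Every inequality is asserted for $C_0$ sufficiently large and then $d$ sufficiently large. We use the standard bounds

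$$
P(|\chi_k^2-k|\ge x)\le2e^{-x^2/(8k)}\ \ (0\le x\le k),\qquad P(\chi^2_k\le xk)\le(xe^{1-x})^{k/2}\ \ (0<x<1). \tag{2.3}
$$

Mills' ratio gives $\bar\Phi(a-k/a)\asymp e^k\varepsilon/a$ for $|k|\le\sqrt a$. It also gives $\bar\Phi(t+k/a)\asymp\bar\Phi(t)$ for $|k|\le2$ and $a/2\le t\le a$.

**Step I: Notation and two typical events.** For $\beta=(b,\theta)$ with $\theta\ne0$, put

$$
\omega=\theta/|\theta|,\qquad t=-b/|\theta|,\qquad \xi_i=w_i^T\omega,\qquad g(x)=F\big(|\theta|(x-t)\big).
$$

Thus $F(x_i^T\beta)=g(\xi_i)$. Stars denote the same quantities for $\beta^*$. The pair $(\xi_i,\xi_i^*)$ is standard bivariate normal with correlation $q$.

Since $\beta^*\in G_a$, we have $|t^*-a|\le3/a$, and Lemma A.1 gives $g^*(0)=\varepsilon(1+O(1/a))$. Lemma A.2 then yields

$$
\varepsilon^*:=P(y_i=1)=\varepsilon(1+O(1/a)),\qquad E[y_i|\xi_i^*|]\le C\varepsilon,\qquad P(y_i=1,|\xi_i^*|\le1)\ge0.6\,\varepsilon .
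$$

Also $P(y_i=1,\xi_i^*\ge t^*)\ge\bar\Phi(t^*)/2\ge2c_1\varepsilon/a$ for some $c_1\le1/2$. Set $j=\lceil c_1\sigma N\rceil$.

Let $I_1$ and $I_0$ be the sets of indices with $y_i=1$ and $y_i=0$, and let $m=|I_1|$. Let $\mathcal F$ be the $\sigma$-field generated by $(y_i,\xi_i^*)_{i\le n}$. By Chebyshev's inequality, the event $E_0\in\mathcal F$ on which the following hold has high probability:

- $|m/(n\varepsilon^*)-1|\le1/a$, and hence $n\varepsilon/2\le m\le2n\varepsilon$.
- $\sum_{I_1}|\xi_i^*|\le Cm$ and $\sum_{I_0}(\xi_i^*)^2\le2(n-m)$.
- At least $n\varepsilon/2$ indices in $I_1$, and at least $n/2$ indices in $I_0$, satisfy $|\xi_i^*|\le1$.
- At least $j$ indices in $I_1$ satisfy $\xi_i^*\ge t^*$.

Define $L_0=(\varepsilon^*)^m(1-\varepsilon^*)^{n-m}$. On $E_0$,

$$
L_0\ge e^{-ma^2}\ge e^{-d},\qquad \max_{0\le u\le1}u^m(1-u)^{n-m}\le L_0\,e^{C\sigma N/a}. \tag{2.4}
$$

The first chain of inequalities uses $\log(1/\varepsilon^*)\le a^2/2+2$ and $ma^2\le2\sigma d/a$. For the last inequality, the logarithm of the ratio is $n$ times a Bernoulli Kullback–Leibler divergence. It is therefore at most $n(m/n-\varepsilon^*)^2/(\varepsilon^*(1-\varepsilon^*))\le Cn\varepsilon/a^2$.

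Let $w_i^\perp$ be the projection of $w_i$ on the orthogonal complement of $\omega^*$. These are independent standard normal vectors in that subspace, independent of $\mathcal F$. Let $E_1$ be the event that

$$
\Big|\sum_{i\in S}w_i^\perp\Big|^2\le j\,(d+ja^2/10)\quad\text{for every }S\subseteq I_1\text{ with }|S|=j .
$$

By (2.3),

$$
P\big(|\chi_k^2-d|\ge ja^2/10\big)\le e^{-j^2/(1000N)},\qquad k\in\{d-2,d-1,d\}. \tag{2.5}
$$

If $m\le2n\varepsilon$, there are at most $(em/j)^j\le(2ea/c_1)^j$ sets $S$. Since $\sigma\ge C_0\log a$, a union bound gives

$$
P(E_0\cap E_1^c)\le(2ea/c_1)^je^{-j^2/(1000N)}\le e^{-c_2\sigma^2N},\qquad c_2=c_1^2/2000. \tag{2.6}
$$

**Step II: A likelihood bound valid for every intercept and scale.** We claim that on $E_0$, for every fixed $\beta$ with $|q|\le1/2$,

$$
E[L(\beta)\mid\mathcal F]\le L_0\exp\big\{C_1\sigma N(a^2|q|+1/a)\big\}. \tag{2.7}
$$

Given $\mathcal F$, we have $\xi_i=q\xi_i^*+\tau\zeta_i$, where $\tau^2=1-q^2$ and the $\zeta_i$ are independent standard normal variables. Put $\bar g(x)=Eg(x+\tau\zeta_1)$ and $\ell=\sqrt{-\log\bar g}$. Then

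$$
E[L(\beta)\mid\mathcal F]=\prod_{I_1}\bar g(q\xi_i^*)\prod_{I_0}\big(1-\bar g(q\xi_i^*)\big).
$$

The number $\mu=\tau\bar g'(x)/\bar g(x)$ is the mean of a law whose density with respect to $\mathcal N(0,1)$ is at most $1/\bar g(x)$. Jensen's inequality gives $e^{u\mu}\le e^{u^2/2}/\bar g(x)$ for all real $u$, so $|\mu|\le\sqrt2\,\ell(x)$. It follows that $\ell$ is $1$-Lipschitz. With $\ell_0=\ell(0)$, we obtain

$$
e^{-\ell_0^2-2\ell_0|x|-x^2}\le\bar g(x)\le e^{-\ell_0^2+2\ell_0|x|}.
$$

Set $u=\exp\{-\ell_0^2-3(\ell_0+1)|q|\}$. On $E_0$, Jensen's inequality shows that the average of $\bar g(q\xi_i^*)$ over $I_0$ is at least $u$. By the arithmetic–geometric mean inequality, the product over $I_0$ is at most $(1-u)^{n-m}$. The product over $I_1$ is at most

$$
\exp\{-m\ell_0^2+Cm\ell_0|q|\}\le u^m\exp\{Cm(\ell_0+1)|q|\}.
$$

If $\ell_0\le2a$, then (2.7) follows from (2.4) and $m\le2\sigma aN$. If $\ell_0>2a$, the product over $I_1$ is already at most $e^{-ma^2}\le L_0$. This proves the claim.

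**Step III: A sharper bound at small overlap.** For $|q|\le2/a^2$, the right side of (2.7) is at most $L_0e^{3C_1\sigma N}$. This is too large to exhibit a barrier. We now show that, for every fixed $\beta$ with $|q|\le2/a^2$ and $|\theta|\ge s/2$,

$$
E\big[1_{E_0\cap E_1}\,L(\beta)/L_0\big]\le e^{C_2\sigma N/a}. \tag{2.8}
$$

We distinguish three positions of the threshold $t$. The constant $M\ge3$ below depends only on $\nu$ and is chosen in the third case.

*Case 1: $t\ge a-M/a$.* The ratio $L(\beta)/L_0$ is a product of independent factors. Summing over the two values of each response gives

$$
E\frac{L(\beta)}{L_0}=\left(1+\frac{\mathrm{Cov}\big(g(\xi_1),g^*(\xi_1^*)\big)}{\varepsilon^*(1-\varepsilon^*)}\right)^n. \tag{2.9}
$$

This identity holds for every $\beta$ with $\theta\neq0$. By Lemma A.2, both $|g-g(0)|$ and $|g^*-g^*(0)|$ are bounded by

$$
H(x)=\frac{C\varepsilon}a(1+|x|)^\kappa+1\{x>a-(M+1)/a\}.
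$$

Gaussian hypercontractivity [22] and Hölder's inequality give $E[H(\xi_1)H(\xi_1^*)]\le\|H\|_r^2$ whenever $r\ge1+|q|$. Here the norm is that of $L^r(\mathcal N(0,1))$.

Take $r=1+2/a^2$. The indicator in $H$ has a mean $P_M$ satisfying $e^{-a^2}\le P_M\le Ce^M\varepsilon/a$, so its norm is $P_M^{1/r}\le e^2P_M$. Hence $\|H\|_r\le Ce^M\varepsilon/a$. The covariance in (2.9) is at most $2\|H\|_r^2$. Since $n\varepsilon/a^2=\sigma N/a$, this proves (2.8).

*Case 2: $t\le a/2$.* If $|\xi_i^*|\le1$, then

$$
E[g(\xi_i)\mid\mathcal F]\ge\tfrac12P(\xi_i\ge a/2\mid\mathcal F)\ge\tfrac12\bar\Phi(0.6a).
$$

On $E_0$ there are at least $n/2$ such indices in $I_0$. Therefore

$$
E[L(\beta)\mid\mathcal F]\le e^{-n\bar\Phi(0.6a)/4}\le e^{-2n\varepsilon a^2}\le L_0 .
$$

*Case 3: $a/2<t<a-M/a$.* Here the first moment is dominated by designs in which many outliers happen to point in a common direction. The event $E_1$ excludes such designs.

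Condition on $\mathcal F$ and suppose that $E_0$ holds. Let $\tilde P$ be the conditional law of the design, reweighted by $L(\beta)/E[L(\beta)\mid\mathcal F]$. Under $\tilde P$ the $\xi_i$ are independent. The projections of the $w_i$ on $\{\omega,\omega^*\}^\perp$ remain independent standard normal vectors, independent of the $\xi_i$.

Let $O=\{i\in I_1:|\xi_i^*|\le1\}$. For $i\in O$,

$$
P(\xi_i\ge t\mid\mathcal F)\ge\bar\Phi(t+1/a),\qquad P(\xi_i>t-1/a\mid\mathcal F)\le\bar\Phi(t-2/a).
$$

Lemma A.2 thus gives $E[g(\xi_i)\mid\mathcal F]\le C(\varepsilon+\bar\Phi(t))$. Since $g\ge1/2$ on $[t,\infty)$,

$$
\tilde P(\xi_i\ge t)\ge\frac{c\,\bar\Phi(t)}{\varepsilon+\bar\Phi(t)}\ge\frac{c_3e^M}a,
$$

where $c_3$ does not depend on $M$ provided that $a\ge e^M$. Choose $M$ so that $c_3e^M\ge16(3C_1+1)$. Then the count $J=\#\{i\in O:\xi_i\ge t\}$ has $\tilde P$-mean at least $8(3C_1+1)\sigma N\ge2j$. Chernoff's bound gives

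$$
\tilde P(J<j)\le e^{-(3C_1+1)\sigma N}.
$$

On $\{J\ge j\}$, let $S$ consist of the first $j$ indices counted by $J$. For $i\in S$, the component of $w_i^\perp$ along the unit vector $(\omega-q\omega^*)/\tau$ is $(\xi_i-q\xi_i^*)/\tau\ge a/\sqrt5$. Hence

$$
\Big|\sum_{i\in S}w_i^\perp\Big|^2\ge j^2a^2/5+jY,
$$

where $Y$ has the $\chi^2_{d-2}$ law given $\xi_1,\dots,\xi_n$. The event $E_1$ then forces $Y\le d-ja^2/10$. Combining this with (2.5) and (2.7), we get

$$
E[1_{E_1}L(\beta)\mid\mathcal F]=E[L(\beta)\mid\mathcal F]\,\tilde P(E_1)\le L_0\,e^{3C_1\sigma N}\Big(e^{-(3C_1+1)\sigma N}+e^{-c_1^2\sigma^2N/1000}\Big)\le L_0 .
$$

This completes the proof of (2.8).

**Step IV: An upper bound for the weight of $B$.** Under the prior, $\omega$ is uniform on the sphere. The spherical cap bound $\pi_0(|q|\ge x)\le2e^{-dx^2/2}$ gives $\pi_0(B)\le2e^{-N/2}$. By (2.3), $\pi_0(|\theta|<s/2)\le e^{-d/4}$.

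Integrate (2.8) over $B\cap\{|\theta|\ge s/2\}$ and (2.7) over the rest of $B$. Since $\sigma\le a/C_0$,

$$
E\big[1_{E_0\cap E_1}Z(B)/L_0\big]\le2e^{-N/2+C_2\sigma N/a}+e^{-d/4+3C_1\sigma N}\le e^{-2N/5}.
$$

By Markov's inequality, with high probability

$$
Z(B)\le L_0e^{-N/3}. \tag{2.10}
$$

Hölder's inequality then gives, simultaneously for all $\gamma\in[0,1]$,

$$
\int_BL^\gamma\,d\pi_0\le\pi_0(B)^{1-\gamma}Z(B)^\gamma\le L_0^\gamma e^{-N/3}. \tag{2.11}
$$

**Step V: A lower bound for the weight of $A$.** Put $b_1=-s(a+1)$. For fixed $\theta$ with $|\theta|\le2s$, the quantity $\log(L(b_1,\theta)/L_0)$ is a sum of $n$ independent and identically distributed terms. Their variance is bounded independently of $d$. Their mean is a continuous function of $(b^*,|\theta^*|,|\theta|,q)$ that does not depend on $d$.

At $|\theta|=s$ and $q=0$, this mean equals $-E\,\mathrm{kl}(\varepsilon^*,g(\xi_1))$. Here $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence and $g(x)=F(s(x-a-1))$. By Lemma A.1,

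$$
g(0)=\varepsilon(1+O(1/a)),\qquad\min\{g(x),1-g(x)\}\ge\varepsilon(2+|x|)^{-C}.
$$

For $x\le a+1-1/a$, Lemma A.2 therefore gives

$$
\mathrm{kl}(\varepsilon^*,g(x))\le\frac{2(g(x)-\varepsilon^*)^2}{g(x)}\le\frac{C\varepsilon}{a^2}(2+|x|)^{C}.
$$

For larger $x$ we use $\mathrm{kl}(\varepsilon^*,g(x))\le a^2+C\log(2+x)$. This range contributes at most $Ca^2\bar\Phi(a+1/2)\le\varepsilon/a^2$ to the expectation. The mean is consequently at least $-C\varepsilon/a^2$.

Under the prior, $|\theta|\to s$ and $q\to0$ in probability. Moreover $Cn\varepsilon/a^2\le N/40$ by (2.2). Chebyshev's inequality and Fubini's theorem show that, with high probability, the set

$$
\Theta=\{\theta:\ |q|<a^{-2},\ L(b_1,\theta)\ge L_0e^{-N/20}\}
$$

has prior probability $1-o(1)$.

By Lemma A.1, $|\partial_b\log L|\le Cn$. The interval $|b-b_1|\le1/n$ has prior probability $e^{-o(d)}$. Integrating over this interval gives

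$$
\int L(b,\theta)^\gamma\,\pi_0(db)\ge2L_0^\gamma e^{-N/15}\qquad(\theta\in\Theta,\ 0\le\gamma\le1). \tag{2.12}
$$

Hence $\int_AL^\gamma\,d\pi_0\ge L_0^\gamma e^{-N/15}$. Together with (2.11), this proves (b).

**Step VI: The posterior lies beyond the barrier.** Let $\mathbb Q$ be the law under which $X$ is as before and the $y_i$ are independent $\mathrm{Bernoulli}(\varepsilon^*)$ variables, independent of $X$. Let $\bar P$ be the law of the data when $\omega^*$ is uniform on the sphere, with $b^*$ and $|\theta^*|$ fixed. Then $d\bar P/d\mathbb Q=\bar L/L_0$, where $\bar L$ is the average of $L(b^*,|\theta^*|\omega)$ over the sphere.

Let $\mathcal D$ be the event that $m\le2n\varepsilon$ and some $S\subseteq I_1$ with $|S|=j$ satisfies

$$
\Big|\sum_{i\in S}w_i\Big|^2>j\,(d+ja^2/10).
$$

The union bound in (2.6) gives $\mathbb Q(\mathcal D)\le e^{-c_2\sigma^2N}$.

Under the true law, on $E_0$, take for $S$ the first $j$ indices in $I_1$ with $\xi_i^*\ge t^*$. Then $|\sum_Sw_i|^2\ge j^2a^2/4+jY$, where $Y\sim\chi^2_{d-1}$ given $\mathcal F$. By (2.5), $\mathcal D$ has high probability.

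Both $\mathcal D$ and $\bar L/L_0$ are unchanged by a common rotation of the $w_i$. Their joint law is therefore the same under the true law $P$ and under $\bar P$. Hence

$$
P\big(\mathcal D,\ \bar L\le L_0e^{c_2\sigma^2N/2}\big)\le e^{c_2\sigma^2N/2}\,\mathbb Q(\mathcal D)\to0 .
$$

With high probability $\|X\|\le2\sqrt n$, and then $\log L$ is $Cn$-Lipschitz. Consider the set on which $b$ and $|\theta|$ are within $1/n$ of $b^*$ and $|\theta^*|$. The prior density of $\rho=|\theta|/s$ at points near $1$ is at least $e^{-2d(\rho-1)^2-o(d)}$. Since $\beta^*\in G_a$, this set has prior probability at least $e^{-2N-o(d)}$. Under the prior, $\omega$ is independent of $(b,|\theta|)$, so $Z\ge e^{-3N}\bar L$. We conclude that, with high probability,

$$
Z\ge L_0\,e^{c_2\sigma^2N/3}. \tag{2.13}
$$

If $q\le0$, the covariance in (2.9) is nonpositive, because $g$ and $g^*$ are increasing. Use (2.9) for $q\le0$ and (2.7) for $0<q\le\sigma/(C_0a^2)$. This gives

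$$
E\big[1_{E_0}\,Z\big(q\le\sigma/(C_0a^2)\big)/L_0\big]\le1+e^{C_1\sigma N(\sigma/C_0+1/a)}\le2e^{c_2\sigma^2N/6}.
$$

By Markov's inequality and (2.13), with high probability this region has posterior probability at most $e^{-c_2\sigma^2N/12}\le e^{-N}$. This proves (a). Since $\sigma/C_0\ge2$, the region contains $A\cup B$.

**Step VII: Neither chain jumps over the barrier.** Let $\hat\beta(z,\lambda)=(X^T\Lambda X)^{-1}X^T\Lambda z$, and let $\hat\omega(z,\lambda)$ be the direction of its slope part. The sandwich step multiplies $\hat\beta$ by $h>0$, so it leaves $\hat\omega$ unchanged.

First let $(X,\beta,\lambda,z)$ follow the joint prior law, with no conditioning on $y$. Given $(X,\beta,\lambda)$,

$$
\hat\beta-\beta\sim\mathcal N_p\big(0,(X^T\Lambda X)^{-1}\big).
$$

Except with probability $e^{-n/8}$, at least $n/4$ of the $\lambda_i$ exceed the median of their law. We also use the following bound [26, Theorem 5.39]. A $k\times p$ matrix with independent rows distributed as $x_1^T$ has, with probability at least $1-2e^{-cu^2}$, all its singular values in

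$$
\big[\sqrt k-C\sqrt p-u,\ \sqrt k+C\sqrt p+u\big]. \tag{2.14}
$$

Under (2.2), $n/d$ is as large as we please. Hence $X^T\Lambda X\succeq cnI$ and $|\hat\beta-\beta|\le C$, except with probability $e^{-cn}\le e^{-6d}$. By (2.3), $|\theta|\ge e^{-6}s$ except with probability $e^{-11d/2}$. By Lemma A.2, $s$ grows faster than any power of $a$. Therefore

$$
|\hat\omega-\omega|\le2|\hat\beta-\beta|/|\theta|\le1/(2a^2) \tag{2.15}
$$

except with probability $e^{-5d}$. By Markov's inequality, with high probability the conditional failure probability given $X$ is at most $e^{-4d}$.

The joint posterior of $(\beta,z,\lambda)$ is this joint prior, given $X$, conditioned on the signs of $z$. The conditioning event has probability $Z$, and $Z\ge e^{-d}$ by (2.4) and (2.13). So (2.15) fails with posterior probability at most $e^{-3d}$.

Now consider one stationary transition $\beta\to\beta'$ of either chain, and let $z'$ be the latent vector used in step 3 of Algorithm 1. Both $(\beta,z,\lambda)$ and $(\beta',z',\lambda)$ have the joint posterior law, and they share the same $\hat\omega$. Consequently

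$$
P_\pi\big(|q(\beta')-q(\beta)|>a^{-2}\big)\le2e^{-3d}. \tag{2.16}
$$

**Step VIII: The spectral gap and the exit time.** A transition that leaves $A$ and changes $q$ by at most $a^{-2}$ ends in $B$. By (2.10), (2.16), and the bounds $Z\le1$ and $L_0\ge e^{-d}$,

$$
\mathcal E:=P_\pi(\beta\in A,\ \beta'\notin A)\le\pi(B)+2e^{-3d}\le2\,\frac{L_0}Z\,e^{-N/3}.
$$

Step V gives $\pi(A)\ge(L_0/Z)e^{-N/15}$, and (a) gives $\pi(A^c)\ge1/2$. Using $1_A$ as a test function, the gap of either chain is at most

$$
\frac{\mathcal E}{\pi(A)\pi(A^c)}\le4e^{-4N/15}\le e^{-N/5}.
$$

This proves (c).

The initial law in (d) has density $Z/\int L(b,\theta)\,\pi_0(db)$ with respect to $\pi$. By (2.12), this density is at most $(Z/L_0)e^{N/15}$ when $\theta\in\Theta$. Comparing with the stationary chain, the probability of being outside $A$ at some time up to $T$ is at most

$$
\pi_0(\Theta^c)+T\,\frac Z{L_0}\,e^{N/15}\,\mathcal E\le o(1)+2Te^{-4N/15}.
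$$

Taking $T=e^{N/5}$ proves (d). $\square$

The theorem allows $b_0=0$, so it covers the sandwich algorithm with a gamma draw in [21, 24]. It also covers the case in which the prior itself generates the truth.

**Corollary 1.** *In Theorem 1, take $b_0=-sa$ and draw $\beta^*$ from the prior. Then (a)–(d) hold with probability at least $1-2\bar\Phi\big(s/(a\sqrt v)\big)-o(1)$. For fixed $v$, the limit of this bound is arbitrarily close to one when $a$ is large.*

*Proof.* Under the prior, $|\theta^*|\to s$ in probability. Hence $\pi_0(G_a)\to1-2\bar\Phi(s/(a\sqrt v))$, and $s/a\to\infty$ as $a\to\infty$. $\square$

Part (b) shows that tempering does not remove the bottleneck.

**Corollary 2.** *Suppose that (b) holds. Consider a simulated tempering chain on pairs $(\gamma,\beta)$, with any finite set of levels in $[0,1]$ and any level weights, and let $\Pi$ be its invariant law. Suppose that each move changes $\theta/|\theta|$ by at most $a^{-2}$; the intercept and $|\theta|$ may change arbitrarily. When started from $\Pi$ conditioned on $\beta\in A$, the chain leaves $A$ within $e^{N/5}$ steps with probability at most $e^{-N/20}$.*

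*Proof.* The first exit from $A$ is to $B$. At any given time, the probability of being in $B$ is at most $\Pi(B)/\Pi(A)\le e^{-N/4}$. $\square$

The responses in Theorem 1 are imbalanced, but this is not essential. Replace the constant covariate by an independent uniform sign, so that $P(y_i=1)=1/2$. Multiplying $x_i$, $z_i$ and $2y_i-1$ by that sign recovers the model above and changes neither the posterior nor the chains. The theorem therefore also holds for balanced responses with one strong binary predictor.

## 3. Dimension-free spectral gaps for small and large $n/p$

We keep the design and the prior of Section 2, but $s$ is now arbitrary.

**Theorem 2.** *Fix $\nu,s,v,R>0$ and $b_0\in\mathbb R$. There are constants $\alpha_-,\alpha_+,c>0$ with the following property. If $|\beta^*|\le R$ and $n\to\infty$ with $n/d\le\alpha_-$ or with $n/d\ge\alpha_+$, then with high probability*

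$$
\mathrm{Gap}(K^*)\ge\mathrm{Gap}(K)\ge c .
$$

*Proof.* In this proof, constants may depend on $\nu,s,v,R$ and $b_0$. Put $\tilde y_i=2y_i-1$ and $\psi=F'/F$.

**Step I: Reduction to a Poincaré inequality.** The Cramér–Rao argument in this step is a form of the transfer principle of Andrieu and Power [3]. Suppose that the posterior law of $\eta=X\beta$ satisfies

$$
\mathrm{Var}\,h(\eta)\le C_P\,E|\nabla h(\eta)|^2 \tag{3.1}
$$

for all bounded $C^1$ functions $h$ on $\mathbb R^n$ with bounded gradient. We show that

$$
\mathrm{Gap}(K)\ge\frac1{1+J_\nu C_P},\qquad J_\nu=\frac{(\nu+1)(\nu+3)}{4\nu}.
$$

Let $u\in L_0^2(\pi)$ be bounded, and set $G=E[u(\beta)\mid z,\lambda,y]$. The law in step 1 of Algorithm 1 is defined for every $\eta\in\mathbb R^n$. Let $h(\eta)$ be the mean of $G$ under this law, so that $Ku(\beta)=h(X\beta)$.

The score of this law with respect to $\eta$ has independent components, namely the centered versions of $\lambda_i(z_i-\eta_i)$. Each has variance at most $J_\nu$, since

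$$
E\big[\lambda_i^2(z_i-\eta_i)^2\mid z_i\big]=\frac{(\nu+1)(\nu+3)(z_i-\eta_i)^2}{(\nu+(z_i-\eta_i)^2)^2}\le J_\nu .
$$

The Cauchy–Schwarz inequality gives $|\nabla h(\eta)|^2\le J_\nu\mathrm{Var}(G\mid\eta)$. Since $EG^2=\langle u,Ku\rangle$, (3.1) yields

$$
\|Ku\|^2\le J_\nu C_P\big(\langle u,Ku\rangle-\|Ku\|^2\big).
$$

Hence $\|Ku\|\le J_\nu C_P(1+J_\nu C_P)^{-1}\|u\|$, as claimed. It remains to prove (3.1) with a constant $C_P$.

**Step II: The low-dimensional setting $n/d\ge\alpha_+$.** We apply Lemma B.1 to $U=-\log\pi$, with center $\beta^*$ and $D=I_p$. Write $\delta=\beta-\beta^*$. Local convexity with an inward gradient is the landscape structure found for classification losses in [20]. For MCMC under local curvature with log-concave likelihoods, see [12].

For any unit vector $u$, the Paley–Zygmund and Chebyshev inequalities give

$$
P\big(|x_1^Tu|\ge1/2,\ |x_1^T\beta^*|\le4R\big)\ge1/8. \tag{3.2}
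$$

*Curvature.* We have $\nabla^2U(\beta)\succeq-\sum_i\psi'(\tilde y_ix_i^T\beta)x_ix_i^T$. At $\beta^*$, each summand has mean equal to the Fisher information

$$
E\big[\psi(x_1^T\beta^*)\,\psi(-x_1^T\beta^*)\,x_1x_1^T\big].
$$

By (3.2), this matrix is at least $2c_4I$ for some $c_4>0$. Since $\psi'$ is bounded, Bernstein's inequality on a $1/4$-net of the sphere shows that the sum at $\beta^*$ is at least $c_4nI$ with high probability, once $\alpha_+$ is large.

Let $r>0$ be a small constant. By (2.14) and a union bound, with high probability $\|X\|^2\le4n$, and every submatrix of $X$ with at most $16rn$ rows has squared norm at most $C(p+rn\log(1/r))$. If $|\delta|\le2r$, at most $16rn$ indices satisfy $|x_i^T\delta|>\sqrt r$. The function $\psi'$ is bounded and Lipschitz by Lemma A.1. Moving from $\beta^*$ to $\beta$ therefore changes the sum by at most

$$
C\big(\sqrt r\,n+p+rn\log(1/r)\big)
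$$

in operator norm. Choosing $r$ small and then $\alpha_+$ large gives condition (i) of Lemma B.1.

*Drift.* With $\Psi(u)=u\psi(u)$, observation $i$ contributes to $\delta^T\nabla U(\beta)$ the amount

$$
-\Psi(\tilde y_ix_i^T\beta)+\psi(\tilde y_ix_i^T\beta)\,\tilde y_ix_i^T\beta^*. \tag{3.3}
$$

Writing $\eta_1=x_1^T\beta$ and $\eta_1^*=x_1^T\beta^*$, the mean of (3.3) is

$$
E\big[(F(\eta_1)-F(\eta_1^*))(\eta_1-\eta_1^*)\big(\psi(\eta_1)+\psi(-\eta_1)\big)\big].
$$

The integrand is nonnegative. Suppose that $|\delta|\ge r$, and consider the event in (3.2) with $u=\delta/|\delta|$. On it, $|F(\eta_1)-F(\eta_1^*)|\ge cr$. Lemma A.1 also gives $|\eta_1-\eta_1^*|(\psi(\eta_1)+\psi(-\eta_1))\ge cr$ there. The mean is therefore at least $cr^2$.

Both $\psi$ and $\Psi$ have bounded variation, so each is a constant plus an integral of indicators of half-lines against a finite signed measure. Let $P_n$ be the empirical law of the vectors $\tilde y_ix_i$, let $P$ be their common law, and let $l(x)=x^T\beta^*$. Uniformly in $\beta$, the average of (3.3) differs from its mean by at most

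$$
C\sup_H|(P_n-P)1_H|+C\sup_H|(P_n-P)(l\,1_H)|,
$$

where $H$ ranges over the halfspaces and $\mathbb R^p$.

A VC-subgraph class of index $O(p)$ with envelope $\mathsf F$ has expected uniform deviation at most $C\|\mathsf F\|_2\sqrt{p/n}$ [25, Theorems 2.6.7 and 2.14.1]. Each supremum thus has mean at most $C\sqrt{p/n}$. By the Efron–Stein inequality, its variance is at most $C/n$.

Finally, the prior contributes at least $c|\delta|^2-Cd$ to $\delta^T\nabla U$. For $\alpha_+$ large, condition (ii) of Lemma B.1 follows with high probability. The lemma gives $\beta$ a Poincaré constant of at most $C/n$. Since $\|X\|^2\le4n$, this proves (3.1).

**Step III: The high-dimensional setting $n/d\le\alpha_-$.** We split the prior covariance of $\eta$ into a scalar part and a small remainder, as Bauerschmidt and Bodineau [10] do for spin systems.

Let $W$ be the matrix with rows $w_i^T$, and let $\varrho\in(0,1/2)$ be a small constant to be chosen. If $\alpha_-$ is small enough, then $\|WW^T/d-I_n\|\le\varrho^4$ with high probability, by (2.14) applied to the standard Gaussian matrix $W^T$. Thus

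$$
s^2WW^T/d=s_0^2I_n+\Gamma^2,\qquad s_0^2=s^2(1-\varrho^4),\qquad\|\Gamma\|\le2s\varrho^2,
$$

for a symmetric matrix $\Gamma$. The prior law of $\eta$ can be generated by

$$
\chi\sim\mathcal N_n(0,\varrho^2I/n),\qquad\Delta=\sqrt n\,\Gamma\chi/\varrho,\qquad u=b\mathbf 1+\Delta,\qquad\eta\mid u\sim\mathcal N_n(u,s_0^2I).
$$

Note that $|\Delta|\le2s\varrho\sqrt n\,|\chi|$. Reweight this joint law by the likelihood $\prod_iF(\tilde y_i\eta_i)$. The marginal of $\eta$ is then its posterior law.

*The conditional law of $\eta$.* Given $u$, the $\eta_i$ are independent, with densities proportional to $F(\tilde y_i\eta_i)\phi((\eta_i-u_i)/s_0)$. The function $\log F$ is Lipschitz. Smoothing it with a wide kernel shows that it is within a constant of a function whose second derivative is at most $1/(2s_0^2)$ in absolute value. The Bakry–Émery criterion, stability under bounded perturbations, and tensorization [6] give

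$$
\mathrm{Var}(h\mid u)\le C\,E[|\nabla h|^2\mid u].
$$

In particular $\mathrm{Var}(\eta_i\mid u)\le C$. The function $\bar h(u)=E[h\mid u]$ has gradient $\mathrm{Cov}(h,\eta\mid u)/s_0^2$, so $|\nabla\bar h|^2\le C\,\mathrm{Var}(h\mid u)$. By the law of total variance, it suffices to prove a Poincaré inequality for $u$ with a bounded constant.

*The marginal law of $(b,\chi)$.* Let $\bar F$ be the convolution of $F$ with $\mathcal N(0,s_0^2)$, and put $\bar\psi=\bar F'/\bar F$. Up to an additive constant, the negative log density of $(b,\chi)$ is

$$
U=-\sum_i\log\bar F(\tilde y_iu_i)+\frac{(b-b_0)^2}{2v}+\frac{n|\chi|^2}{2\varrho^2}.
$$

With high probability, the fraction $m/n$ of responses equal to one is bounded away from $0$ and $1$. Hence $\hat b=\bar F^{-1}(m/n)$ is bounded. We apply Lemma B.1 with center $(\hat b,0)$, $\delta=(b-\hat b,\chi)$ and $D=\mathrm{diag}(1,\varrho I_n)$.

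For the curvature condition, direct differentiation gives

$$
-\sum_i\bar\psi'(\tilde y_i\hat b)=n\,\bar\psi(\hat b)\,\bar\psi(-\hat b)\ge2c_5n .
$$

If $|\delta|\le2r$, then $\sum_i|u_i-\hat b|\le Crn$. Since $\bar\psi'$ is Lipschitz, $-\sum_i\bar\psi'(\tilde y_iu_i)\ge c_5n$ for a small $r$ that does not depend on $\varrho$. The second derivative of $U$ in a direction $(b',\chi')$ is then at least

$$
c_5n(b')^2+n|\chi'|^2-C\varrho n\big((b')^2+|\chi'|^2\big).
$$

This gives condition (i) when $\varrho$ is small.

For the drift condition,

$$
(D\delta)^T\nabla U=-\sum_i\tilde y_i\bar\psi(\tilde y_iu_i)(b-\hat b+\varrho\Delta_i)+\frac{(b-\hat b)(b-b_0)}v+\frac{n|\chi|^2}\varrho .
$$

By Lemma A.1, $\bar\psi$ is bounded and the functions $x\mapsto\bar\psi(\pm x)(x-\hat b)$ are Lipschitz. The first term on the right therefore differs from its value at $\Delta=0$ by at most $C\sum_i|\Delta_i|\le C\varrho n|\chi|$. That value is

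$$
n\big(\bar F(b)-\bar F(\hat b)\big)(b-\hat b)\big(\bar\psi(b)+\bar\psi(-b)\big)\ge cn\min\{1,(b-\hat b)^2\}.
$$

Using $C\varrho|\chi|\le|\chi|^2+C^2\varrho^2$, we obtain

$$
(D\delta)^T\nabla U\ge cn\min\{1,|\delta|^2\}+c|\delta|^2-C\varrho^2n-C .
$$

Since $\mathrm{tr}\,D=1+\varrho n$, condition (ii) holds when $\varrho$ is sufficiently small relative to $r^2$ and $n$ is large.

The pair $(b,\chi)$ therefore has Poincaré constant at most $C/n$. The linear map $(b,\chi)\mapsto u$ has norm at most $C\sqrt n$, so $u$ has a bounded Poincaré constant. This proves (3.1) and the theorem. $\square$

The set $G_a$ is bounded uniformly in $d$, so the two theorems apply to the same model.

**Corollary 3.** *For every $\nu>0$ and $T>1$, there are prior parameters, a constant $c>0$, and numbers $0<\alpha_-<\alpha_1<\alpha_2<\alpha_+$ with $\alpha_2/\alpha_1\ge T$, for which the following holds. For $\beta^*\in G_a$ and $n,d\to\infty$, with high probability the spectral gaps of the DA and sandwich chains are*

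$$
\ge c\ \text{ if }n/d\le\alpha_-,\qquad\le e^{-cd}\ \text{ if }\alpha_1\le n/d\le\alpha_2,\qquad\ge c\ \text{ if }n/d\ge\alpha_+ .
$$

## Appendix A. Tail estimates for Student's $t$ distribution

**Lemma A.1.** *Let $f=F'$ and $\psi=f/F$. The following hold with constants depending only on $\nu$.*

*(i) $\psi(u)\le C/(1+|u|)$ and $\psi(-|u|)\ge c/(1+|u|)$. In particular, $F(-u)/F(-u')\le(u'/u)^C$ for $0<u\le u'$.*

*(ii) $|\psi'|\le C\psi$ and $|\psi''|\le C$.*

*(iii) The functions $\psi(u)$ and $u\psi(u)$ have bounded variation on $\mathbb R$.*

*Parts (i) and (ii) also hold for the convolution of $F$ with $\mathcal N(0,s_0^2)$, uniformly in $s_0\le s$, with constants depending on $\nu$ and $s$.*

*Proof.* We have $f(u)\asymp(1+|u|)^{-\nu-1}$ and hence $F(-|u|)\asymp(1+|u|)^{-\nu}$. This gives the bounds on $\psi$ in (i), and integrating the upper bound gives the last assertion of (i).

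Next, $f'/f=-(\nu+1)u/(\nu+u^2)$, and $|f'|+|f''|\le Cf$. Part (ii) follows from $\psi'=f'/F-\psi^2$ and its derivative. Gaussian convolution preserves both $f(u)\asymp(1+|u|)^{-\nu-1}$ and $|f'|+|f''|\le Cf$, which proves the final statement.

For (iii), note that $|\psi'|=\psi\,|f'/f-\psi|\le C/(1+u^2)$. Also

$$
(u\psi)'=\psi\,(1+uf'/f-u\psi).
$$

As $u\to+\infty$, this is $O(u^{-\nu-1})$. As $u\to-\infty$, we have $F(u)=\nu^{-1}|u|f(u)(1+O(u^{-2}))$, so the bracket is $O(u^{-2})$. Both derivatives are therefore integrable. $\square$

**Lemma A.2.** *Let $a$ be large, and define $s$ and $\varepsilon$ by (2.1). Then $s/a^k\to\infty$ as $a\to\infty$, for every $k$. There are constants $C$ and $\kappa$, depending only on $\nu$, such that every function $g(x)=F(\rho(x-t))$ with $\rho\ge s/2$ and $t\ge a/2$ satisfies $g(0)\le C\varepsilon$ and*

$$
|g(x)-g(0)|\le\frac{C\varepsilon}a(1+|x|)^\kappa+1\{x>t-1/a\}\qquad(x\in\mathbb R).
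$$

*Proof.* The relation $(1+sa)^{-\nu}\asymp\phi(a)$ gives the first assertion.

If $x\le a/4$, then $t-x\ge a/4$. Lemma A.1 gives $g(x)\le F(-sa/8)\le C\varepsilon$ and $g'(x)\le Cg(x)/(t-x)\le C\varepsilon/a$. This proves the bound in this range.

If $a/4<x\le t-1/a$, then

$$
0\le g(x)-g(0)\le F\big(-s/(2a)\big)\le(2a^2)^C\varepsilon .
$$

Since $x>a/4$, the right side is at most $C'\varepsilon x^{2C+1}/a$.

For $x>t-1/a$, the indicator gives the bound. $\square$

## Appendix B. A criterion for a Poincaré inequality

The following is a version of the Lyapunov argument of [5].

**Lemma B.1.** *Let $\mu\propto e^{-U}$ be a probability measure on $\mathbb R^k$ with $U\in C^2$. Fix a center $x_0$ and write $\delta=x-x_0$. Let $r,c_0>0$ and $n\ge1$, and let $D$ be a symmetric matrix with $0\preceq D\preceq I$. Suppose that*

*(i) $\nabla^2U\succeq c_0nI$ whenever $|\delta|\le2r$;*

*(ii) $(D\delta)^T\nabla U\ge c_0(n+|\delta|^2)+\mathrm{tr}\,D$ whenever $|\delta|\ge r$.*

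*Then $\mathrm{Var}_\mu h\le(C/n)\int|\nabla h|^2d\mu$ for all bounded Lipschitz $h$, where $C$ depends only on $r$ and $c_0$.*

*Proof.* Let $u$ be Lipschitz, compactly supported, and zero on $\{|\delta|\le r\}$. Integration by parts gives

$$
\int u^2\big((D\delta)^T\nabla U-\mathrm{tr}\,D\big)\,d\mu=2\int u\,(D\delta)^T\nabla u\,d\mu\le c_0\int u^2|\delta|^2\,d\mu+\frac1{c_0}\int|\nabla u|^2\,d\mu .
$$

By (ii),

$$
\int u^2\,d\mu\le\frac1{c_0^2n}\int|\nabla u|^2\,d\mu. \tag{B.1}
$$

Multiplying by cutoffs at infinity extends (B.1) to bounded Lipschitz functions that vanish on $\{|\delta|\le r\}$.

Let $\mathcal B=\{|\delta|\le2r\}$, and subtract from $h$ its $\mu$-average over $\mathcal B$. By (i), the restriction of $\mu$ to the convex set $\mathcal B$ is $c_0n$-strongly log-concave. The Brascamp–Lieb inequality [6] gives

$$
\int_{\mathcal B}h^2\,d\mu\le\frac1{c_0n}\int_{\mathcal B}|\nabla h|^2\,d\mu. \tag{B.2}
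$$

Apply (B.1) to $u=\varphi h$, where $\varphi=\min\{1,(|\delta|/r-1)_+\}$. Since $\varphi=1$ outside $\mathcal B$,

$$
\int_{\mathcal B^c}h^2\,d\mu\le\frac2{c_0^2n}\left(\int|\nabla h|^2\,d\mu+\frac1{r^2}\int_{\mathcal B}h^2\,d\mu\right).
$$

Combining this with (B.2) proves the lemma. $\square$

## References

1. Agrawal, S., Grazzi, S. and Roberts, G. O. (2026). On micromodes in Bayesian posterior distributions and their implications for MCMC. arXiv:2602.06931.
2. Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *J. Amer. Statist. Assoc.* **88** 669–679.
3. Andrieu, C. and Power, S. (2026). A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. arXiv:2612.42881.
4. Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.
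5. Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008). A simple proof of the Poincaré inequality for a large class of probability measures including the log-concave case. *Electron. Commun. Probab.* **13** 60–66.
6. Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
7. Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727.
8. Bandeira, A. S., Maillard, A., Nickl, R. and Wang, S. (2022). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001.
9. Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2017). Optimal errors and phase transitions in high-dimensional generalized linear models. arXiv:1708.03395.
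10. Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* **276** 2582–2588.
11. Ben Arous, G., Wein, A. S. and Zadik, I. (2020). Free energy wells and overlap gap property in sparse PCA. arXiv:2006.10689.
12. Chak, M. and Zanella, G. (2025). Complexity of Markov chain Monte Carlo for generalized linear models. arXiv:2512.12748.
13. Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P. and Zarifis, N. (2023). Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438.
14. Gamarnik, D., Jagannath, A. and Sen, S. (2019). The overlap gap property in principal submatrix recovery. arXiv:1908.09959.
15. Hobert, J. P. and Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *Ann. Statist.* **36** 532–554.
16. Johndrow, J. E., Smith, A., Pillai, N. and Dunson, D. B. (2019). MCMC for imbalanced categorical data. *J. Amer. Statist. Assoc.* **114** 1394–1403.
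17. Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.
18. Liu, C. (2004). Robit regression: a simple robust alternative to logistic and probit regression. In *Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives* 227–238. Wiley.
19. Liu, J. S. and Wu, Y. N. (1999). Parameter expansion for data augmentation. *J. Amer. Statist. Assoc.* **94** 1264–1274.
20. Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* **46** 2747–2774.
21. Mukherjee, S., Khare, K. and Chakraborty, S. (2021). Convergence properties of data augmentation algorithms for high-dimensional robit regression. arXiv:2112.10349.
22. Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12** 211–227.
23. Qin, Q. and Hobert, J. P. (2019). Convergence complexity analysis of Albert and Chib's algorithm for Bayesian probit regression. *Ann. Statist.* **47** 2320–2347.
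24. Roy, V. (2012). Convergence rates for MCMC algorithms for a robust Bayesian binary regression model. *Electron. J. Stat.* **6** 2463–2485.
25. van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
26. Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing* 210–268. Cambridge University Press.
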